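# The Peak-to-Average-Power Ratio of Real Tight Frames with Prescribed Norms

Claude

*Autonomous unpublished manuscript*

***Abstract*—A tight frame with prescribed norms exists whenever the norms satisfy a majorization condition. Tropp, Dhillon, Heath and Strohmer required in addition that the vectors have low peak-to-average-power ratio (PAR), and they computed complex examples. This paper asks how low the PAR can be made when the frame is real. In every dimension $d\ge2$, there is a feasible list of $d+1$ norms that forces a PAR of at least $3/2$. This bound is asymptotically sharp for frames of $d+1$ vectors, and for frames whose squared norms are at least two thirds of the frame bound: every feasible list of either kind admits PAR $3/2+o(1)$ as $d\to\infty$.**

**With no restriction on the feasible list, the worst-case PAR converges to a constant between $3/2$ and $8/5$. The frames that attain the upper bounds are exactly tight and have exactly the prescribed norms. The proofs solve a relaxation in which the coordinate axes are replaced by an isotropic measure, and then convert that measure into a frame.**

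***Index Terms*—Tight frames, peak-to-average-power ratio, Schur–Horn theorem, Hadamard matrices, extremal problems, code division multiple access**

## I. Introduction

Tight frames with prescribed norms are optimal signature sets for synchronous code division multiple access, where the norms record the powers of the users [1]. A transmitter also benefits from a signature whose entries have nearly equal size. The usual measure of this property is

$$\operatorname{PAR}(x)=\frac{d\,\|x\|_\infty^2}{\|x\|_2^2},$$

which lies between $1$ and $d$ for a nonzero vector with $d$ entries. The Schur–Horn theorem decides which norms a tight frame can have, but it gives no control over individual entries. How large a PAR can the norms force?

### A. Contributions

Tropp, Dhillon, Heath and Strohmer [2, Sec. VI] use alternating projection to design tight frames with prescribed norms and bounded PAR. Their experiments reach PAR one, even with unequal norms. They confine these experiments to complex frames, because the real problem can become discrete.

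We show that the real problem has an obstruction that no algorithm can remove. In every dimension $d\ge2$, some feasible list of $d+1$ norms forces a PAR of at least $3/2$. The existence of a Hadamard matrix of order $d$ does not help, and the obstruction survives small changes in the norms and in tightness.

The example is elementary. Our main result is that, in high dimension, no list of norms is much worse.

- For frames of $d+1$ vectors, the worst-case PAR tends to exactly $3/2$.
- If every squared norm is at least $2j/(2j+1)$ times the frame bound, for a fixed integer $j\ge1$, the worst-case PAR tends to exactly $1+1/(2j)$.
- Over all feasible lists, of any length, the worst-case PAR tends to a limit in $[3/2,8/5]$.

The last interval is less than $0.3$ dB wide. We do not determine where in it the limit lies.

### B. Previous Work

For $d$ vectors in $\mathbb R^d$, the question concerns flat orthogonal matrices, which were studied by Jaming and Matolcsi [3]. Alexeev, Jasper and Mixon [4] show that the optimal PAR then tends to one at a polynomial rate. We use their theorem. Our results show that allowing one more vector raises the worst-case limit from $1$ to $3/2$. Parity obstructions for binary signatures of equal power are due to Karystinos and Pados [5].

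The recent preprint [6] realizes general Gram matrices by vectors with small entries. Its bounds carry an unspecified absolute constant and a logarithmic factor that depends on the matrix. We prescribe only the norms, and our concern is the value of the constant.

Our main tool develops a theorem of Ball and Prodromou [7]: every central section of the cube $[-1,1]^N$ carries a probability measure whose second moment dominates the identity on that section. We also use two-vector blocks of the kind found in Spectral Tetris [8]. The idea of spreading a few poorly controlled vectors over many flat ones goes back to Olevskii [9].

### C. Outline

Section II fixes notation and states the results. Section III proves the lower bounds. Section IV studies a relaxation of the design problem, and Section V deduces the upper bounds from it. Section VI discusses what remains open. The appendices construct the frames.

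## II. Tight Frames with Prescribed Norms

### A. Profiles

All vectors are real unless we say otherwise, and $\|\cdot\|$ is the Euclidean or the operator norm. Scaling does not change the PAR, so we work with *Parseval frames*, which satisfy $\sum_n x_nx_n^T=I$.

A *profile* in dimension $d$ is a list $c=(c_1,\dots,c_N)$ of numbers in $(0,1]$ with sum $d$. A Parseval frame for $\mathbb R^d$ *has profile* $c$ if $\|x_n\|^2=c_n$ for all $n$. We call $w_n=1-c_n$ the *deficit* of $x_n$, and $x_n/\|x_n\|$ its *direction*.

We use three standard facts.

1. Every profile belongs to some real Parseval frame. This is the Schur–Horn theorem [10].
2. A unit vector in a Parseval frame is orthogonal to all the other frame vectors.
3. Two entries $c_i,c_j$ with $c_i+c_j\le1$ may be *merged* into their sum. A frame for the merged profile yields one for the original profile with the same directions: replace $\sqrt{c_i+c_j}\,g$ by $\sqrt{c_i}\,g$ and $\sqrt{c_j}\,g$.

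Let $R(c)$ be the minimum of $\max_n\operatorname{PAR}(x_n)$ over all Parseval frames with profile $c$. Let $R_d$ be the supremum of $R(c)$ over all profiles in dimension $d$.

### B. Main Results

*Theorem 1 (Lower Bound):* Let $j\ge1$ and $d\ge2j$. If $c$ consists of $2j+1$ copies of $2j/(2j+1)$ and $d-2j$ ones, then

$$R(c)\ge1+\frac1{2j}.$$

For any finite list $c$ of numbers in $(0,1]$, define

$$B(c)=\min_{1\le\gamma\le2}\Big[\gamma+\frac12\sum_n(1-\gamma c_n)_+\Big],$$

where $y_+=\max\{y,0\}$.

*Theorem 2 (Upper Bound):* There are absolute constants $C,\delta>0$ such that every profile $c$ in every dimension $d$ satisfies

$$R(c)\le\min\{8/5,\,B(c)\}+Cd^{-\delta}.$$

*Corollary 3:* With the same constants, the following statements hold.

1. For $d\ge2$, the supremum of $R(c)$ over profiles with $d+1$ entries lies between $3/2$ and $3/2+Cd^{-\delta}$.
2. For $j\ge1$ and $d\ge2j$, the supremum of $R(c)$ over profiles with all entries at least $2j/(2j+1)$ lies between $1+1/(2j)$ and $1+1/(2j)+Cd^{-\delta}$.
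3. The sequence $R_d$ converges, and its limit lies in $[3/2,8/5]$.

## III. Lower Bounds

### A. Odd Simplices

*Proof of Theorem 1:* The unit vectors are orthogonal to the rest of the frame. Hence the remaining vectors $x_1,\dots,x_{2j+1}$ form a Parseval frame for a space of dimension $2j$. Their Gram matrix is $I-vv^T$ for a unit vector $v$, and its diagonal shows that $v_n^2=1/(2j+1)$. After changing the signs of some vectors, we have $\sum_{n\le2j+1}x_n=0$.

Let $A$ be the largest modulus of an entry of these vectors. In each coordinate, their entries sum to zero, and one of the two signs occurs at most $j$ times. The moduli therefore sum to at most $2jA$, and the squares to at most $2jA^2$.

Summing over the coordinates gives $2j\le2j\,dA^2$. Thus $dA^2\ge1$, and some vector has PAR at least $(2j+1)/(2j)$. ∎

The field matters here. Suppose that $d$ is even, and let $f_1,\dots,f_{d/2}$ be the orthonormal Fourier basis of $\mathbb C^{d/2}$. Take the vectors $(f_i,\pm f_i)/\sqrt2$ for $i\ge2$, together with $(f_1,\omega f_1)/\sqrt3$ for the three cube roots of unity $\omega$. They form a complex Parseval frame of PAR one with the profile of the case $j=1$.

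### B. Stability

*Proposition 4:* Let $X$ be a real $d\times(d+1)$ matrix whose columns are nonzero and have PAR at most $\rho$. If three columns have squared norm at most $1-w$, then

$$\|XX^T-I\|_{\rm F}\ge\frac{3w-(1-w)\rho}{6}.$$

*Proof:* Write $\epsilon$ for the left side. We may assume that $\epsilon\le w$ and that the three columns are $x_1,x_2,x_3$. Choose a unit vector $v$ in the kernel of $X$, and change signs of columns so that $v\ge0$. Comparing eigenvalues gives

$$\|X^TX-(I-vv^T)\|_{\rm F}=\epsilon.$$

For distinct $i,j\le3$, it follows that $v_i^2\ge w-\epsilon$ and then that $-\langle x_i,x_j\rangle\ge w-2\epsilon$.

Numbers $p,q,r\in[-A,A]$ satisfy $-(pq+qr+rp)\le A^2$, as one checks at the vertices of the cube. Apply this inequality in each coordinate with $A^2=(1-w)\rho/d$. Summation gives $3w-6\epsilon\le(1-w)\rho$. ∎

Consequently, a profile with $d+1$ entries has $R(c)>1$ as soon as three entries are below $3/4$. For the profile of Theorem 1 with $j=1$, a PAR constraint $\rho<3/2$ keeps $\|XX^T-I\|_{\rm F}$ at least $(3-2\rho)/18$ in every dimension. In particular, the real version of the algorithm in [2] cannot approach a tight frame that meets this constraint.

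## IV. A Fractional Relaxation

### A. Fractional Bases

A *fractional basis of mass $\rho$* for vectors $g_1,\dots,g_N\in\mathbb R^k$ is a finitely supported positive measure $\mu$ of total mass $\rho$ such that

$$\int zz^T\,d\mu(z)=I,\qquad |\langle g_n,z\rangle|\le1\ \text{ for all }n\text{ and all }z\in\operatorname{supp}\mu.$$

The mass can always be increased by adding an atom at the origin.

Unit vectors in $\mathbb R^k$ with PAR at most $\rho$ have a fractional basis of mass $\rho$: put mass $\rho/k$ at each point $\sqrt{k/\rho}\,e_i$. A general fractional basis may have many more than $k$ atoms.

### B. A Spectral Criterion

The next theorem produces fractional bases, with optional bounds on certain first moments. When $J=0$ and $S\preceq\rho I$, it is essentially the theorem of Ball and Prodromou, and the use of duality and induction on the dimension follows [7]. For us it is essential that the hypothesis involves only the average of the two largest eigenvalues.

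*Theorem 5:* Let $\rho\ge1$ and $\beta>0$. Let $g_1,\dots,g_N$ have norm at most one, let $u_1,\dots,u_J$ be unit vectors, where $J\ge0$, and suppose that these vectors together span $\mathbb R^k$. Suppose that the numbers $a_j,\ell_j,\kappa_j$ satisfy

$$0<a_j\le\min\Big\{1,\frac\beta2\Big\},\qquad \ell_j\ge\max\Big\{1,\frac\rho{2\beta}\Big\},\qquad \kappa_j\ge\max\{a_j^2,\ \rho-2\beta\ell_j+\beta^2\}.\tag{1}$$

If $k\ge2$, assume that the two largest eigenvalues of

$$S=\sum_ng_ng_n^T+\sum_j\kappa_ju_ju_j^T$$

have sum at most $2\rho$. Then the vectors $g_n$ and $a_ju_j$ have a fractional basis $\mu$ of mass $\rho$ such that

$$\int|\langle u_j,z\rangle|\,d\mu(z)\le\ell_j\quad\text{for all }j.\tag{2}$$

*Proof:* Call a finitely supported positive measure *admissible* if it has mass $\rho$, satisfies (2), and is supported in the compact polytope

$$\{z:\ |\langle g_n,z\rangle|\le1\text{ and }a_j|\langle u_j,z\rangle|\le1\text{ for all }n,j\}.$$

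For a nonzero subspace $E$, let $\mathcal A_E$ be the set of second moments $\int zz^Td\mu$ of admissible measures supported in $E$. This set is convex, and it is compact by Carathéodory's theorem. We prove by induction on $\dim E$ that it contains the orthogonal projector $P_E$. The case $E=\mathbb R^k$ is the theorem.

If $\dim E=1$, put mass one at a unit vector of $E$ and mass $\rho-1$ at the origin.

Now let $\dim E\ge2$, and suppose that $P_E\notin\mathcal A_E$. By the spectral theorem, $\mathcal A_E$ contains all sufficiently small positive semidefinite operators on $E$. Hence small positive multiples of $P_E$ are interior points of $\mathcal A_E$ in the space of symmetric operators on $E$. Let $\lambda\in(0,1)$ be maximal with $\lambda P_E\in\mathcal A_E$. A supporting hyperplane at this point gives a nonzero symmetric operator $Q$ on $E$ with

$$\operatorname{Tr}(QA)\le\lambda\operatorname{Tr}Q\quad\text{for all }A\in\mathcal A_E.\tag{3}$$

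The inequality is strict at interior points, so $\operatorname{Tr}Q>0$.

The operator $Q$ is positive definite. Otherwise, its eigenvectors with positive eigenvalues would span a nonzero proper subspace $E'$ of $E$. By induction, $P_{E'}\in\mathcal A_{E'}\subseteq\mathcal A_E$. But $\operatorname{Tr}(QP_{E'})\ge\operatorname{Tr}Q$, contrary to (3).

Choose an admissible measure $\mu$ on $E$ with second moment $\lambda P_E$. Call $j$ *saturated* if equality holds in (2). At an atom $z$, say that

- $g_n$ *binds* if $|\langle g_n,z\rangle|=1$;
- $u_j$ *binds* if $a_j|\langle u_j,z\rangle|=1$, or if $j$ is saturated and $\langle u_j,z\rangle=0$.

At least $\dim E$ vectors bind at every atom $z$. If not, choose a nonzero $v\in E$ orthogonal to all that bind, and divide the mass of $z$ equally between $z+\epsilon v$ and $z-\epsilon v$. For small $\epsilon>0$, both points lie in the polytope. The saturated integrals in (2) do not change, and the others stay below their bounds. The new measure is admissible, and $\int z^TQz\,d\mu$ has increased. This contradicts (3).

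Next we bound the mass on which each vector binds. For $g_n$, this mass is at most

$$\int\langle g_n,z\rangle^2d\mu=\lambda\|P_Eg_n\|^2.$$

For $u_j$, put $y=\lambda\|P_Eu_j\|^2\le1$. If $j$ is not saturated, the mass is at most $a_j^2y\le\kappa_jy$. If $j$ is saturated, then $(1-\beta|\langle u_j,z\rangle|)^2\ge1$ wherever $u_j$ binds, because $\beta\ge2a_j$. The mass is therefore at most

$$\int(1-\beta|\langle u_j,z\rangle|)^2d\mu=\rho-2\beta\ell_j+\beta^2y\le(\rho-2\beta\ell_j+\beta^2)\,y\le\kappa_jy.$$

The middle inequality uses $\rho-2\beta\ell_j\le0$ and $y\le1$.

Adding these estimates gives $\rho\dim E\le\lambda\operatorname{Tr}(P_ES)$. By Ky Fan's inequality, $\operatorname{Tr}(P_ES)$ is at most the sum of the $\dim E$ largest eigenvalues of $S$. Since $\dim E\ge2$, that sum is at most $\rho\dim E$. This contradicts $\lambda<1$. ∎

The spectral hypothesis is easy to check for a Parseval frame. Suppose that the $g_n$ are unit vectors and that $\sum_nc_ng_ng_n^T+\sum_jT_ju_ju_j^T=I$. For every $\gamma$,

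$$S=\gamma I+\sum_n(1-\gamma c_n)g_ng_n^T+\sum_j(\kappa_j-\gamma T_j)u_ju_j^T.$$

Hence the sum of the two largest eigenvalues of $S$ is at most

$$2\gamma+\sum_n(1-\gamma c_n)_++\sum_j(\kappa_j-\gamma T_j)_+.\tag{4}$$

For example, if $N=k+1$ and $J=0$, then (4) equals $3$ at $\gamma=1$. Thus the directions of every Parseval frame of $k+1$ vectors in $\mathbb R^k$ have a fractional basis of mass $3/2$.

### C. Pairs of Vectors

Vectors with large deficits make (4) large. We remove them in pairs, and we use the first-moment bounds (2) to restore them.

Consider two deficits $w\ge w'>0$ with $t=1-w-w'>0$. Call $t$ the *weight* of the pair. Define positive numbers $a,a',b,b'$ by

$$a^2=\frac{wt}{(1-w)(1-t)},\qquad a'^2=\frac{w't}{(1-w')(1-t)},\qquad b^2=1-a^2,\qquad b'^2=1-a'^2.$$

Then $(1-w)b^2=w'/(1-t)$ and $(1-w')b'^2=w/(1-t)$. Also $a'\le a<1$ and $b\le b'$. Call $a$ the *coefficient* of the pair.

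For orthonormal vectors $u$ and $e$, the unit vectors $g=au+be$ and $g'=a'u-b'e$ satisfy

$$(1-w)gg^T+(1-w')g'g'^T=t\,uu^T+ee^T.\tag{5}$$

Thus the pair can replace a frame vector $\sqrt t\,u$ while adding one dimension.

*Lemma 6:* Let $u\in\mathbb R^k$ be a unit vector, and let $\mu$ be a fractional basis of mass $8/5$ for $au$ such that

$$\int|\langle u,z\rangle|\,d\mu\le1.54-a.$$

Then $g$ and $g'$ have a fractional basis in $\mathbb R^k\oplus\mathbb Re$ whose projection onto $\mathbb R^k$ is $\mu$.

*Proof:* Given an atom $z$, put $s=\langle u,z\rangle$. If $s\ge0$, give the new coordinate $y$ the mean-zero distribution supported in

$$\Big\{\frac{1-as}{b'},\ -\frac{1-a's}{b'}\Big\}.$$

Both values satisfy $|as+by|\le1$ and $|a's-b'y|\le1$. If $s<0$, use the reflection of the distribution for $-s$.

The conditional mean of $y$ is zero, so all mixed second moments of $y$ and $z$ vanish. Its conditional variance is $(1-a|s|)(1-a'|s|)/b'^2$. Since $\int s^2d\mu=1$, the total second moment of $y$ is

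$$\frac{8/5-(a+a')\int|s|\,d\mu+aa'}{1-a'^2}.$$

This is at least one provided that $\int|s|\,d\mu\le a'+\frac{3/5}{a+a'}$. The hypothesis ensures this, because

$$a'+\frac{3/5}{a+a'}\ge2\sqrt{3/5}-a>1.54-a.$$

Finally, multiply $y$ by a constant in $(0,1]$ so that its second moment is one. The constraints persist, since they are convex and hold at $y=0$. ∎

We need two estimates for the coefficient. Since $(1-w)(1-t)=w'+wt$ and $wt\le(1-w')^2/4$, we have

$$a\le\frac{1-w'}{1+w'}.\tag{6}$$

Since $1-w=w'+t$ and $w/(1-t)\le1-w'$, we also have

$$a^2\le\frac{(1-w')\,t}{w'+t}.\tag{7}$$

For $A,\gamma>0$, the arithmetic–geometric mean inequality gives

$$\frac{At}{w'+t}-\gamma t=A+\gamma w'-\frac{Aw'}{w'+t}-\gamma(w'+t)\le\big(\sqrt A-\sqrt{\gamma w'}\big)^2.$$

Taking $A=2.1(1-w')$ and using (7), we obtain

$$(2.1a^2-\gamma t)_+\le\Big(\sqrt{2.1(1-w')}-\sqrt{\gamma w'}\Big)^2.\tag{8}$$

### D. Arbitrary Profiles

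*Theorem 7:* Every profile has a Parseval frame whose directions have a fractional basis of mass $8/5$.

*Proof:* Merge entries until any two of them have sum greater than one. The case of a single entry is trivial. Otherwise, order the deficits so that $w_1\ge w_2\ge\cdots$. Any two of them have sum less than one, so $w_2<1/2$.

We shall select disjoint pairs of entries, each with coefficient at most $0.54$. Collect these pairs into *bundles* as follows. Begin with one bundle for each pair, and unite two bundles whenever their total weight is at most one. At the end, at most one bundle has weight at most $1/2$.

Let $T_j$ be the weight of bundle $j$, and let $a_j$ be the largest coefficient in it. The unpaired entries $c_n$ and the weights $T_j$ form a profile, because each pair lowers the sum by exactly one. Choose any Parseval frame with this profile, and denote its directions by $g_n$ and $u_j$. Set

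$$\rho=1.6,\qquad\beta=1.1,\qquad\ell_j=1.54-a_j,\qquad\kappa_j=2.1a_j^2.$$

These numbers satisfy (1). In particular,

$$\rho-2\beta\ell_j+\beta^2=2.2a_j-0.578\le2.1a_j^2,$$

because $2.2^2<4\cdot2.1\cdot0.578$.

Suppose that (4) is at most $3.2$ for some $\gamma$. Then Theorem 5 supplies a fractional basis of mass $8/5$ that satisfies (2). Restore the pairs one at a time by (5) and Lemma 6, using $u_j$ for every pair in bundle $j$. This yields the required frame and fractional basis. It remains to select the pairs and $\gamma$.

*Case 1: $w_2>0.3$.* Take $\gamma=10/7$. Pair the deficits that exceed $0.3$ consecutively, leaving the smallest unpaired if their number is odd. By (6), every coefficient is at most $7/13<0.54$.

Entries with deficit at most $0.3$ contribute nothing to (4). Bundles of weight greater than $1/2$ also contribute nothing, since $\kappa_j<0.62<\gamma/2$. An unpaired deficit $w_0>0.3$ contributes $(10w_0-3)/7\le2/7$. Hence (4) is at most $22/7<3.2$ unless some bundle has weight at most $1/2$.

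If there is such a bundle, let $w'$ be the smaller deficit of a pair that attains its largest coefficient. Then $0.3<w'<0.5$, and every unpaired deficit is at most $w'$. By (8), expression (4) is at most

$$\frac{20}7+\frac{10w'-3}7+2.1(1-w')+\frac{10w'}7-2\sqrt{3w'(1-w')}.$$

This function of $w'$ is convex. It is less than $3.17$ at $0.3$ and less than $3.18$ at $0.5$.

*Case 2: $w_2\le0.3$.* Take $\gamma=1/(1-w_2)$, so that entries with $n\ge2$ contribute nothing to (4). If we select no pairs, then (4) equals $1+\gamma(1+w_1)$. We are finished unless $1+w_1>2.2(1-w_2)$.

In that event, pair the first two entries. Their weight satisfies $0<t<1.2w_2-0.2$. Hence $w_2>1/6$ and $t/w_2<8/15$. By (7),

$$a^2\le\frac56\cdot\frac8{23}<0.54^2.$$

By (8), expression (4) is now at most

$$\frac{2+w_2}{1-w_2}+2.1(1-w_2)-2\sqrt{2.1w_2}.$$

This function of $w_2$ is convex, and it is less than $3.17$ at both $1/6$ and $0.3$. ∎

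## V. From Fractional Bases to Frames

### A. Two Reductions

From now on, $\varepsilon_d$ denotes a quantity bounded by an absolute constant times a fixed negative power of $d$. Its value may change from line to line. We may assume that $d$ is large, since the bound $\operatorname{PAR}\le d$ handles the other dimensions in Theorem 2.

Call a profile $(c_1,\dots,c_N)$ in dimension $d$ *prepared* if it has the following properties.

- **(P1)** There are integers $m$ and $M$, within a factor of two of $d^{1/200}$ and $d^{1/4}$ respectively, such that $M/m$ is a power of two and $M$ divides $d$.
- **(P2)** We have $c_n>1/2$ for all $n<N$. In particular, $N\le2d$.
- **(P3)** The ratio of any two nonzero deficits with indices less than $N$ is at most $d^{10}$.

*Lemma 8:* For every profile $c$ in a large dimension $d$, there is a prepared profile $c'$ in a dimension between $d$ and $2d$ such that $B(c')\le B(c)+\varepsilon_d$. Moreover, if $R(c')\le3$, then $R(c)\le R(c')+\varepsilon_d$.

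*Proof:* See Appendix I-A. ∎

Given any list $(c_1,\dots,c_h)$ of numbers in $(0,1]$, choose $t\in(0,1]$ so that $k=t+\sum_nc_n$ is an integer. Call the list *$(\rho,K)$-feasible* if there are unit vectors $g_1,\dots,g_h,u\in\mathbb R^k$ such that

$$\sum_nc_ng_ng_n^T+t\,uu^T=I\tag{9}$$

and the vectors $g_1,\dots,g_h,u/K$ have a fractional basis of mass $\rho$.

*Theorem 9:* Let $1\le\rho\le2$, and let $c$ be a prepared profile in a large dimension $d$. If every nonempty sublist of $c$ is $(\rho,d^{1/2000})$-feasible, then $R(c)\le\rho+\varepsilon_d$.

*Proof:* See Appendix II. ∎

### B. Proofs of the Main Results

*Proof of Theorem 2:* By Lemma 8, it suffices to treat a prepared profile $c$. Put $K=d^{1/2000}$. Theorem 7 shows that every list is $(8/5,1)$-feasible, and hence $(8/5,K)$-feasible.

For a sublist of $c$, choose any unit vectors that satisfy (9). The computation behind (4) shows that the two largest eigenvalues of $\sum_ng_ng_n^T+K^{-2}uu^T$ have sum at most $2B(c)+K^{-2}$. Apply Theorem 5 with $J=0$ to the vectors $g_n$ and $u/K$. It shows that the sublist is $(B(c)+K^{-2}/2,K)$-feasible.

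Now apply Theorem 9 with $\rho=\min\{8/5,\,B(c)+K^{-2}/2\}$. ∎

*Proof of Corollary 3:* The lower bounds come from Theorem 1. For the upper bounds in the first two parts, use Theorem 2 with $\gamma=1$ and $\gamma=1+1/(2j)$, respectively.

It remains to prove convergence. Let $F(c)$ be the infimum of the masses of fractional bases for the directions of Parseval frames with profile $c$. Let $F_*$ be the supremum of $F(c)$ over all profiles in all dimensions. Then $1\le F_*\le8/5$.

If $F_*<\rho\le2$, every list is $(\rho,1)$-feasible. Lemma 8 and Theorem 9 therefore give $\limsup R_d\le F_*$.

Conversely, take a profile $c$ in dimension $k$, and append $d-k$ ones. The resulting profile has a Parseval frame with PAR at most $R_d$, so the directions of that frame have a fractional basis of mass $R_d$. The vectors that belong to $c$ form a Parseval frame for a $k$-dimensional subspace. Projecting the measure onto this subspace shows that $F(c)\le R_d$ for all $d\ge k$. Hence $\liminf R_d\ge F_*$. ∎

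## VI. Discussion

### A. Limitations

The upper bounds are asymptotic, and the exponent $\delta$ that our proof yields is very small. They give no useful information in the low dimensions of the experiments in [2]. They also assert only that the frames exist. We do not show that alternating projection finds them.

### B. Related Problems

We conjecture that $R_d\to3/2$. By the proof of Corollary 3, this is equivalent to the inequality $F(c)\le3/2$ for every profile. Theorem 5 establishes this inequality whenever $B(c)\le3/2$, and hence whenever some merged form of $c$ has that property. It leaves open some profiles with five entries in dimension three.

## Appendix I: Adjusting Norms

### A. Proof of Lemma 8

We modify the profile in three steps. For each step, we show how a frame for the new profile gives a frame for the old one.

*Padding.* Let $m=\lceil d^{1/200}\rceil$, and choose $M\in[d^{1/4},2d^{1/4})$ so that $M/m$ is a power of two. Append fewer than $M$ ones to make the dimension a multiple of $M$. This gives (P1) and does not change $B$.

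To remove a unit vector $y$ from a Parseval frame, change its sign if necessary so that its first entry satisfies $y(1)\le0$. Apply the reflection that exchanges $y$ and $e_1$. Each other frame vector $x$ is orthogonal to $y$, so its image is

$$x+\frac{x(1)}{1-y(1)}\,(y-e_1).$$

The first entry of the image is zero, and its other entries have modulus at most $(1+\|y\|_\infty)\|x\|_\infty$. Delete $e_1$ and the first coordinate. This is the one-row case of the submatrix orthogonalization in [4].

As long as the PAR is at most four, each removal multiplies it by at most $(1+2/\sqrt d)^2$. All the removals together therefore multiply it by $1+O(d^{-1/4})$.

*Merging.* Write $d$ now for the padded dimension. Merge entries until any two have sum greater than one. This does not increase $B$, and it can be undone without changing the PAR. Place the smallest entry last. Then $c_n>1/2$ and $w_n<c_N$ for all $n<N$, which gives (P2).

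*Rounding.* If $N=d$, all deficits vanish and we are finished. Otherwise, $1-c_N\ge1/(d+1)$. For each $n<N$ with $0<w_n<c_Nd^{-10}$, raise $c_n$ to one, and subtract the total increase from the last entry. That entry decreases by at most $2c_Nd^{-9}$. The new profile is prepared, and $B$ has increased by at most $2d^{-9}$.

To undo the rounding, treat the raised entries in turn. The unit vector $x_n$ is orthogonal to the current vector $x_N$. Replace these two vectors by

$$x_n\cos\theta-x_N\sin\theta\quad\text{and}\quad x_n\sin\theta+x_N\cos\theta,$$

where

$$\sin^2\theta=\frac{w_n}{1-\|x_N\|^2}\le(d+1)\,c_Nd^{-10}.$$

Here $w_n$ and $c_N$ are the values before rounding. The frame remains Parseval, and the squared norm $w_n$ passes from $x_n$ to $x_N$.

There are at most $2d$ rotations, so each vector moves by $O(\sqrt{c_N}\,d^{-7/2})$ in total. Since $c_N$ is the smallest entry, the square root of each PAR changes by $O(d^{-3})$. ∎

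### B. Small Changes of a Diagonal

Plane rotations are a standard means of prescribing the diagonal of a symmetric matrix. We need a version in which all the angles are small.

*Lemma 10:* Let $L\ge12$, and let $A$ be a symmetric $L\times L$ matrix with zero diagonal and $\max_{i,j}|A_{ij}|=1$. Suppose that $\sum_nb_n=0$ and that $|b_n|\le L^{-8}$ for all $n$. Then there is an orthogonal matrix $G$ with $\|G-I\|\le8L^{-2}$ such that $G^TAG$ has diagonal $(b_1,\dots,b_L)$.

*Proof:* A rotation through $\phi$ in the coordinate plane $(i,j)$ replaces $A_{ii}$ by

$$A_{ii}\cos^2\phi+A_{jj}\sin^2\phi+A_{ij}\sin2\phi.\tag{10}$$

It preserves $A_{ii}+A_{jj}$ and the other diagonal entries. We keep the name $A$ for the current matrix.

Assume that $|A_{12}|=1$, and put $\theta=L^{-2}$. Rotate the plane $(1,2)$ through $\pm\theta$ so that $A_{11}=\sin2\theta=-A_{22}$.

For $n=3,\dots,L$, we now change $A_{nn}$ from zero to $b_n$. These changes alter $A_{11}$ and $A_{22}$ by at most $L^{-7}$ in total. Hence those two entries keep their signs, and their moduli stay in $[\theta,3\theta]$.

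If $b_n\ne0$, choose $j\in\{1,2\}$ so that $A_{jj}$ has the sign of $b_n$. Rotate the plane $(n,j)$ in the direction for which the last term of (10) has that sign or is zero. When $|\sin\phi|=L^{-3}$, the new entry has modulus at least $\theta L^{-6}=L^{-8}$. Thus it equals $b_n$ for some angle with $|\phi|\le2L^{-3}$.

The product of the rotations used so far is within $3\theta$ of the identity. Since $\|A\|\le L$, we still have $|A_{12}|\ge1-6/L\ge1/2$.

Rotate the plane $(1,2)$ once more. At $\phi=\pm5\theta$, the last term of (10) takes opposite signs and has modulus at least $4\theta$. The other two terms together have modulus at most $3\theta$. Hence some angle with $|\phi|\le5\theta$ gives $A_{11}=b_1$, and the trace then gives $A_{22}=b_2$. The moduli of all the angles sum to at most $8\theta$. ∎

## Appendix II: Proof of Theorem 9

We build most of the frame vectors from Hadamard matrices, and we use a fractional basis for the few that remain. The construction relies on two published facts.

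- For every large $q$, there is a real orthogonal $q\times q$ matrix whose entries have modulus at most $(1+\varepsilon_q)/\sqrt q$ [4, Thm. 2].
- For every large $x$, there is a Hadamard matrix whose order lies between $x$ and $x+O(x^{0.525})$. Indeed, Paley's constructions and doubling give order $2(p+1)$ for every odd prime $p$ [11], and the interval $[x-x^{0.525},x]$ contains a prime for all large $x$ [12].

Let $m$ and $M$ be as in (P1), and put $q=d/M$ and $K=d^{1/2000}$.

### A. Blocks of Nearly Equal Norms

Set $\eta=(3m)^{-9}$. Partition the indices $n<N$ into classes. One class contains the zero deficits. Within each other class, the ratio of any two deficits is at most $1+\eta$. By (P3), $O(m^9\log d)$ classes suffice.

For each nonempty class, take one of its entries $c_*\in(1/2,1]$, and choose a Hadamard order $L$ with

$$m+2\le Lc_*\le m+m^{3/5}-1.$$

Then $m\le L\le3m$. Divide the class into *blocks* of $L$ indices, with fewer than $L$ left over. Let $H$ consist of all the leftover indices together with $N$. Then

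$$|H|=O(m^{10}\log d)=O(d^{1/19}).$$

Fix a block, and let $\bar c$ be the mean of its entries. We have

$$m+1\le L\bar c\le m+m^{3/5},\qquad|c_n-\bar c|\le\eta(1-\bar c).$$

Write $L\bar c=r-1+\tau$, where $r$ is an integer and $0<\tau\le1$. Then $m<r\le L$. Take $r$ rows of a Hadamard matrix of order $L$, divide them by $\sqrt L$, and multiply the last one by $\sqrt\tau$. The resulting matrix $Y$ has squared column norms $\bar c$ and satisfies

$$YY^T=\operatorname{diag}(1,\dots,1,\tau).\tag{11}$$

If $\bar c=1$, put $X=Y$. Otherwise, the matrix $Y^TY-\bar cI$ has zero diagonal and has $1-\bar c$ as an eigenvalue. The largest modulus $\alpha$ of its entries is therefore at least $(1-\bar c)/L$. Apply Lemma 10 to $(Y^TY-\bar cI)/\alpha$ with $b_n=(c_n-\bar c)/\alpha$, noting that $|b_n|\le\eta L\le L^{-8}$. Put $X=YG$.

In either case, $X$ satisfies (11) and has exactly the squared column norms $c_n$. Each of its columns is within $8L^{-2}$ of the corresponding column of $Y$.

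Call the first $m$ entries of a column its *main part* and the other entries its *tail*. Since $1/L\le\bar c/m$ and $(L\bar c-m)/L\le m^{-2/5}$, column $n$ satisfies

$$\|\text{main part}\|_\infty\le(1+\varepsilon_d)\sqrt{c_n/m},\qquad\|\text{tail}\|\le2m^{-1/5}.\tag{12}$$

### B. The Tails

Let $\nu$ be the number of blocks. The entries in each block sum to at most $2m$, and the entries in all blocks sum to at least $d/2$. Hence $\nu\ge d/(4m)$.

List the rows after the first $m$ in all the blocks, and let $\tau_i$ be their squared norms. Write

$$\sum_i\tau_i=p+t,$$

where $p$ is an integer and $0<t\le1$. Each block contributes at least one to this sum, so $p\ge\nu-1\ge M$. The number $k=t+\sum_{n\in H}c_n$ is an integer, because

$$d=\nu m+p+k.\tag{13}$$

Apply the Schur–Horn theorem to the numbers $\tau_i$ together with $1-t$, omitting the latter if it is zero. After a rotation, we obtain unit vectors $v_i\in\mathbb Re_0\oplus\mathbb R^p$ such that

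$$\sum_i\tau_iv_iv_i^T=t\,e_0e_0^T+I_p.\tag{14}$$

A vector $v_i$ with $\tau_i=1$ is orthogonal to all the others. Each block has at most one row with $\tau_i<1$, so the vectors $v_i$ that belong to one block are orthonormal. We identify the tail of column $n$ with $\sum_iX_{in}v_i$, where $i$ runs over the tail rows of its block. This identification preserves the norm of the tail.

### C. The Remaining Vectors

By hypothesis, the sublist indexed by $H$ is $(\rho,K)$-feasible. Let $g_n$ and $u$ be the unit vectors in (9), and let $\mu$ be the fractional basis. By (9), every point $z$ in its support satisfies

$$\|z\|^2\le k+K^2=O(d^{1/19}).$$

Draw $z_1,\dots,z_M$ independently from the probability measure $\mu/\rho$, and put

$$\Sigma=\frac\rho M\sum_{i=1}^Mz_iz_i^T.$$

Then $\mathbb E\,\Sigma=I$ and $\mathbb E\|\Sigma-I\|_{\rm F}^2\le\rho^2(k+K^2)^2/M$. Fix a sample for which $\|\Sigma-I\|\le\rho(k+K^2)/\sqrt M$. This bound tends to zero, so $\Sigma$ is invertible. The map

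$$Wx=\sqrt{\rho/M}\,\big(\langle z_i,\Sigma^{-1/2}x\rangle\big)_{i=1}^M$$

is an isometry from $\mathbb R^k$ into $\mathbb R^M$. For a unit vector $x$,

$$|\langle z_i,\Sigma^{-1/2}x\rangle-\langle z_i,x\rangle|=O\big((k+K^2)^{3/2}M^{-1/2}\big)=O(d^{3/38-1/8}).$$

The exponent is negative. Therefore

$$\|Wg_n\|_\infty\le(1+\varepsilon_d)\sqrt{\rho/M},\qquad\|Wu\|_\infty\le2K/\sqrt M.\tag{15}$$

### D. Assembly

Let $f_1,\dots,f_q$ be an orthonormal basis of $\mathbb R^q$ with $\|f_i\|_\infty\le(1+\varepsilon_d)/\sqrt q$. The space $\mathbb R^d$ is the orthogonal sum of the *slabs* $f_i\otimes\mathbb R^M$. Each slab is the orthogonal sum of the *tiles* $f_i\otimes h\otimes\mathbb R^m$, where $h$ runs over the normalized columns of a Sylvester–Hadamard matrix of order $M/m$.

For $n\in H$, set

$$x_n=\sqrt{c_n}\,f_1\otimes Wg_n.$$

Assign one tile to each block, filling slabs $2,3,\dots$ in order. There are enough tiles, because (13) gives $\nu m\le d-M$.

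Let $V$ be the orthogonal complement of the assigned tiles and of $f_1\otimes W\mathbb R^k$. By (13), $\dim V=p$. The space $V$ is the sum of some whole slabs and parts of at most two others. It therefore lies in a sum of at most $p/M+2\le3p/M$ slabs.

The projection of a standard basis vector $e_s$ onto one slab has squared norm at most $2/q$. Hence

$$\|P_Ve_s\|^2\le6p/d\quad\text{for }s=1,\dots,d.$$

Choose a uniformly random linear isometry $U:\mathbb R^p\to V$. For fixed $y$ and $s$, the standard bound for spherical caps gives

$$\Pr\Big\{|\langle Uy,e_s\rangle|>\xi\,\|y\|\sqrt{6/d}\Big\}\le2e^{-\xi^2/2}.$$

Take $\xi=3\sqrt{\ln d}$. There are at most $2d$ tails and $d$ coordinates. We may therefore fix $U$ so that the $\mathbb R^p$-component $y$ of every tail satisfies

$$\|Uy\|_\infty\le8\|y\|\sqrt{(\ln d)/d}.\tag{16}$$

Extend $U$ to an isometry on $\mathbb Re_0\oplus\mathbb R^p$ by setting $Ue_0=f_1\otimes Wu$. For an index $n$ in a block with tile $f_i\otimes h\otimes\mathbb R^m$, define

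$$x_n=f_i\otimes h\otimes(\text{main part})+U(\text{tail}).$$

We check the three required properties.

*Norms.* For $n\in H$, we have $\|x_n\|^2=c_n$ because $W$ is an isometry. For the other indices, the two summands of $x_n$ are orthogonal, and their squared norms add to $c_n$.

*Tightness.* By (11) and (14), the contribution of the blocks to $\sum_nx_nx_n^T$ is the projector onto the assigned tiles, plus $P_V$, plus $t\,(Ue_0)(Ue_0)^T$. By (9), the indices in $H$ contribute the projector onto $f_1\otimes W\mathbb R^k$, minus $t\,(Ue_0)(Ue_0)^T$. The total is the identity.

*PAR.* For $n\in H$, estimate (15) gives $\operatorname{PAR}(x_n)\le\rho+\varepsilon_d$. For the other indices, (12), (15) and (16) give

$$\sqrt d\,\|x_n\|_\infty\le(1+\varepsilon_d)\sqrt{c_n}+O\big(m^{-1/5}(K+\sqrt{\ln d})\big).$$

The last term is $O(d^{-1/2000})$, and $c_n>1/2$. Hence $\operatorname{PAR}(x_n)\le1+\varepsilon_d\le\rho+\varepsilon_d$. ∎
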